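# The Price of Permanence: Cohorts Are Order-Optimal for Long Series of Exact-Count Releases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HD-composition protects a permanent sensitive value by tying its holders to fixed cohorts of decoys. We ask whether any other way of grouping loses less information when individuals move. We consider $T$ releases on $n$ fixed individuals with $d$ numerical quasi-identifiers and one permanent value of constant prevalence. Group memberships and counts are published exactly, movements are worst-case, and the publisher cannot foresee them.

Cohorts joined by shortest matchings turn out to be optimal, up to a constant factor, among all $\ell$-scarce publishers. This holds for $T\ge\sqrt n$ if $d=1$, for $T\ge\ln n/\ln\ln n$ if $d=2$, and for all $T$ if $d\ge3$. If a fixed fraction of holders may exceed the risk threshold, we find the optimal order of the loss for every $T$, apart from a factor $(\ln n)^{1/3}$ in a narrow range for $d=1$. The main tool is a structure theorem: under random movement, every long series of small groups confines the possible holder sets to a number of clusters that depends only on the group volume.

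## 1. INTRODUCTION

A hospital that shares its records usually divides the patients into *anonymized groups* with similar *quasi-identifiers* (QIDs), such as age and address, and reports the diagnoses found in each group. Narrow groups make the table useful. When tables are published repeatedly, however, patients move while some diagnoses stay with them for life. Every regrouping then gives an adversary new equations in the same unknowns.

### 1.1 Motivation

Bu, Fu, Wong, Chen and Li [3] address this with *cohort-based partition*. The holders of a permanent value form one cohort, decoys form $\ell-1$ more, and every group draws equally from all of them. Any cohort could then be the holder cohort, which bounds the disclosure risk by $1/\ell$. This guarantee is called *$\ell$-scarcity*.

Table 1, modelled on an example in [3], shows what it can cost. Here $\ell=3$ and the holders are $a$ and $d$.

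| Individual | a | b | c | d | e | f |
|---|---|---|---|---|---|---|
| Cohort | 1 | 2 | 3 | 1 | 2 | 3 |
| QID at time 1 | 11 | 12 | 13 | 31 | 32 | 33 |
| QID at time 2 | 11 | 12 | *32* | 31 | *13* | 33 |

**Table 1: Two individuals exchange addresses**

At time 1 the groups $\{a,b,c\}$ and $\{d,e,f\}$ have width 2. At time 2 every group that respects the cohorts has width at least 19. A publisher that simply groups neighbours releases $\{a,b,e\}$ and $\{c,d,f\}$ instead. Five holder sets then remain possible and two of them contain $a$, so the risk of $a$ rises to $2/5$.

Cohorts thus never raise the risk but may need wide groups, while fresh grouping uses up some privacy at each release. There are many strategies in between. A publisher could revise the cohorts gradually, keep them for part of the population, or search for narrow groups that are harmless for the actual data. Can any such strategy beat both extremes?

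### 1.2 Contribution

We work in the model of Section 2: a fixed population, constant prevalence, public memberships, exact counts and worst-case movements. Write the best achievable average group diameter as $(\Phi/n)^{1/d}$. Thus $\Phi$ is roughly the number of people in the region that a group spans. Suppose that an expected fraction $\delta\in(0,1)$ of the holders may exceed risk $1/\ell$. Table 2 gives the order of $\Phi$.

| Dimension | Sensitive values known to the adversary | Order of $\Phi$ |
|---|---|---|
| $d=1$ | none | $\min\{T\ln 2T,\ \sqrt n\}$ |
| $d=2$ | none | $\min\{T\ln 2T,\ \ln n\}$ |
| $d\ge3$ | those of $K\le cn$ random individuals | $\min\{T\ln 2T,\ K+1\}$ |

**Table 2: The optimal loss. For $d=1$ and $\sqrt n/(\ln n)^{3/2}<T<\sqrt n$, our lower bound may be smaller by a factor $O((\ln n)^{1/3})$.**

In each row a fixed grid attains the first term and cohorts attain the second. Outside the stated range, no intermediate strategy gains more than a constant factor. When no values are known, cohorts satisfy $\ell$-scarcity exactly, so for long series they are also order-optimal at $\delta=0$.

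The lower bound has two steps. First, suppose that QIDs are redrawn at random and that groups span regions of about $N$ people. After $O(N/\ln N)$ releases, the possible holder sets fall into $e^{O(N)}$ small clusters, however the groups were chosen. A publisher with narrow groups is therefore left with a short list of alternatives to the truth, as a cohort formation is. Second, keeping two distant alternatives alive through unforeseen moves costs as much as matching two random point sets.

Section 2 defines the problem. Section 3 analyses the two publishers, and Section 4 proves the lower bounds. Section 5 discusses related work and Section 6 concludes.

## 2. PROBLEM DEFINITION

Fix integers $d\ge1$ and $\ell\ge2$, a prevalence $p\in(0,1/\ell)$ and a tolerance $\delta\in[0,1)$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on these four parameters. The individuals are $[n]=\{1,\dots,n\}$, where $n$ is large and $m=pn$ is an integer. The set $S$ of *holders* is a uniformly random $m$-subset and never changes.

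The *registration list* at time $t$ is a public map $X_t:[n]\to[0,1)^d$. The lists are independent of $S$. We call them *random* if all the points $X_t(i)$ are independent and uniform.

DEFINITION 1 (PUBLISHER). *At each time $t=1,\dots,T$, a publisher releases a partition $P_t$ of $[n]$ and the count $|S\cap G|$ of each group $G\in P_t$. It may attach any further message. The release may depend on $S$, on $X_1,\dots,X_t$, on the parameters and on private randomness.*

Memberships are public, as in the analysis of [3, Section 3.3] and in Anatomy [16]. Groups may overlap in QID space, and no value is suppressed.

DEFINITION 2 (INFORMATION LOSS). *With Euclidean diameters, the losses of release $t$ and of the series are*
$$L_t=\frac1n\sum_{G\in P_t}|G|\operatorname{diam}X_t(G),\qquad L=\frac1T\sum_{t=1}^TL_t .$$

The adversary knows the publisher's algorithm. It also *corrupts* $K\ge0$ individuals and learns which of them are holders. These are drawn independently and uniformly, without the publisher's knowledge. The adversary's *view* $V$ consists of this information, all lists and all releases.

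DEFINITION 3 (RISK AND BREACH RATE). *The risk of individual $i$ is $q_i=\Pr(i\in S\mid V)$. The breach rate is $\frac1m\,\mathbb E\,|\{i\in S:q_i>1/\ell\}|$.*

Breach rate zero means that all risks are at most $1/\ell$ almost surely, which is $\ell$-scarcity.

DEFINITION 4 (PROBLEM). *Consider the publishers whose breach rate is at most $\delta$ on every sequence of lists. Let $\mathrm{OPT}_\delta(n,T,K)$ be the infimum, over these publishers, of the supremum of $\mathbb EL$ over sequences of lists.*

DEFINITION 5 (POSSIBLE ASSIGNMENT). *Two subsets of $[n]$ are indistinguishable under a series of partitions if they have equal counts in every group. A possible assignment is a set indistinguishable from $S$. A family of sets is $\varepsilon$-separated if any two distinct members satisfy $|A\triangle A'|\ge\varepsilon n$.*

Throughout, $g(T)=T\ln2T$, and
$$\Psi_1(n)=\sqrt n,\qquad \Psi_2(n)=\ln 2n,\qquad \Psi_d(n)=1\quad(d\ge3).$$

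## 3. TWO PUBLISHERS

### 3.1 Cohort-based Partition

We adapt the construction of [3] in two ways. Its greedy formation of groups is replaced by shortest matchings, and the cohorts are split into $w\le m$ independent blocks to contain corruptions.

PRINCIPLE 1 (MATCHED COHORTS). *Before the first release, do the following.*

1. *Split $S$ at random into $w$ sets of sizes $m_j\in\{\lfloor m/w\rfloor,\lceil m/w\rceil\}$.*
2. *For each $j$, add $\ell-1$ random sets of $m_j$ non-holders, all sets being disjoint.*
3. *Announce the $\ell$ sets of block $j$ in random order, as $C_{j,1},\dots,C_{j,\ell}$.*

*At each time, take a shortest perfect matching from $C_{j,1}$ to each other cohort of block $j$. Each member of $C_{j,1}$ forms a group with its $\ell-1$ partners. All remaining individuals form singleton groups.*

We use the following bound of Bobkov and Ledoux [2, Corollary 5].

FACT 1. *Fix $n$ points in $[0,1]^d$. The expected Wasserstein-1 distance between their empirical measure and that of a uniformly random $k$-subset is $O((\Psi_d(k)/k)^{1/d})$.*

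LEMMA 1. *On every sequence of lists, Principle 1 achieves the following.*

1. *If $K=0$, it satisfies $\ell$-scarcity with $\mathbb EL=O((\Psi_d(n)/n)^{1/d})$.*
2. *If $d\ge3$, $\delta>0$ and $1\le K\le\delta m/2$, it has breach rate at most $\delta$ with $\mathbb EL=O((K/n)^{1/d})$.*

**Proof**: Given the announced array, the positions of the holder cohorts in their blocks are independent and uniform. Every release is a function of the array and the current list. So in a block with no corrupted member every risk is $1/\ell$, and outside the blocks every risk is 0. This is the symmetry argument of [3, Section 3.3.2].

At most $K\lceil m/w\rceil\le2Km/w$ holders lie in the other blocks. Take $w=1$ in case 1 and $w=\lceil2K/\delta\rceil$ in case 2.

Each $C_{j,a}$ is a uniformly random $m_j$-set. By Fact 1 and the triangle inequality, each matching in block $j$ has expected length $O(m_j(\Psi_d(m_j)/m_j)^{1/d})$. The diameter of a group is at most the total length of its matching edges. Summing over the blocks gives both bounds. ■

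### 3.2 Grid Partition

PRINCIPLE 2 (GRID). *For a constant $C\ge1$, let $b=\max\{1,\lfloor(n/(Cg(T)))^{1/d}\rfloor\}$. Divide the cube into $b^d$ equal cubical cells. At each time, the occupants of a cell form a group.*

LEMMA 2. *Let $\delta>0$. There are $C,c>0$ such that, for $K\le cn$ and every sequence of lists, Principle 2 has breach rate at most $\delta$ and $L=O((g(T)/n)^{1/d})$.*

**Proof**: The loss is at most $\sqrt d/b$. If $b=1$, the counts are constant. Otherwise let $M=b^d\le n/(Cg(T))$. By concavity of the logarithm, the entropy of all the counts is at most
$$TM\ln(1+n/M)\le n\,\frac{\ln(1+Cg(T))}{C\ln2T}\le n\,\frac{2+\log_2C}{C}.$$
The corruptions reveal at most $K\ln2$ more.

Let $H_2$ be the binary entropy in nats. We have $H(S)\ge nH_2(p)-\ln(n+1)$. Since $\mathbb Eq_i=p$ and $H_2''\le-4$,
$$H(S\mid V)\le\sum_i\mathbb EH_2(q_i)\le nH_2(p)-2\sum_i\mathbb E(q_i-p)^2 .$$
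Chebyshev's inequality now gives
$$\sum_i\Pr(q_i>1/\ell)\le\frac{n(2+\log_2C)/C+K\ln2+\ln(n+1)}{2(1/\ell-p)^2}.$$
This is at most $\delta pn$ for large $C$, small $c$ and large $n$. ■

## 4. OPTIMALITY OF COHORTS

### 4.1 Detecting Tuples

A publisher can tailor its groups to the assignments that it wants to keep possible. We first show that a large separated family contains a small tuple for which this is hard. The tool is a theorem of Rao and Yehudayoff [11, Theorem 1, with their $\delta=\beta/2$].

FACT 2. *For every $\beta>0$ there is $C_\beta$ with the following property. Let $Y$ be uniform on a subset of $\{\pm1\}^u$ of size $\lceil2^{\beta u}\rceil$. Then all but a fraction $2^{-\beta u/2}$ of the vectors $x\in\{\pm1\}^u$ satisfy $\max_z\Pr(\langle x,Y\rangle=z)\le C_\beta/\sqrt u$.*

Fix $\varepsilon\in(0,1)$ and an integer $M\ge2$. Put
$$\nu=n/M,\qquad \gamma=\varepsilon/100,\qquad k=\lceil3\nu/\ln\nu\rceil .$$
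Let $\pi$ be the law of a set that contains each individual independently with probability $1/M$.

DEFINITION 6 (DETECTING TUPLE). *A set $B$ is balanced for a tuple $(A_0,\dots,A_k)$ of subsets of $[n]$ if $|A_0\cap B|=\dots=|A_k\cap B|$. The tuple is detecting if its balanced sets have $\pi$-measure at most $e^{-\gamma\nu}$.*

LEMMA 3. *If $\nu$ is large in terms of $\varepsilon$, then a detecting tuple can be chosen from any $\varepsilon$-separated family $\mathcal F$ with $|\mathcal F|\ge e^\nu$.*

**Proof**: Draw $B\sim\pi$ in two stages. Let $U$ contain each individual independently with probability $2/M$, and let $B$ be a uniform subset of $U$. For independent uniform $A,A'\in\mathcal F$,
$$\Pr(A\cap U=A'\cap U)\le e^{-\nu}+(1-2/M)^{\varepsilon n}\le2e^{-\varepsilon\nu}.$$
By the Markov and Chernoff inequalities, outside an event of probability $2e^{-\varepsilon\nu/2}+2e^{-\nu/4}$ we have
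$$\Pr(A\cap U=A'\cap U\mid U)\le e^{-\varepsilon\nu/2}\quad\text{and}\quad \nu\le u:=|U|\le4\nu .$$
Fix such a $U$ and put $\beta=\varepsilon/16$. Every value of $A\cap U$ has probability at most $e^{-\varepsilon\nu/4}\le e^{-\beta u}$.

Discard the values of $|A\cap U|$ that have probability below $u^{-2}$. Their total probability is at most $2/u$. Conditioned on any remaining size, each value of $A\cap U$ has probability at most $u^2e^{-\beta u}\le1/\lceil2^{\beta u}\rceil$. Such a distribution is a mixture of uniform distributions on families of $\lceil2^{\beta u}\rceil$ sets from its support [4]. Fix these mixtures. They do not depend on $B$.

Encode subsets of $U$ as sign vectors. The inner product of the vectors of $B$ and $A\cap U$ is
$$u-2|B|-2|A\cap U|+4|A\cap B| .$$
Within a component of the mixture, $|A\cap U|$ is constant. By Fact 2, each value of $|A\cap B|$ therefore has probability at most $C_\beta/\sqrt u$ in that component, except for a fraction $2^{-\beta u/2}$ of the sets $B$.

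By Markov's inequality, for all but a fraction $2^{-\beta u/4}$ of the sets $B$, the components for which $B$ is exceptional have total weight at most $2^{-\beta u/4}$. For these $B$,
$$\max_z\Pr_A(|A\cap B|=z)\le C_\beta/\sqrt u+2/u+2^{-\beta u/4}\le\nu^{-1/3}.$$

Now draw $A_0,\dots,A_k$ independently and uniformly from $\mathcal F$. Each such $B$ is balanced with probability at most $\nu^{-k/3}\le e^{-\nu}$. The expected $\pi$-measure of the balanced sets is thus at most
$$2e^{-\varepsilon\nu/2}+2e^{-\nu/4}+2^{-\varepsilon\nu/64}+e^{-\nu}\le e^{-\gamma\nu}.$$
Some tuple does at least as well as the expectation. ■

### 4.2 Few Clusters Survive

Now let $M=b^d$. Fix $\eta\in(0,1)$ so small that $(2e/\eta)^\eta\le e^{\gamma/2}$.

LEMMA 4. *Let $\nu$ and $M$ be large in terms of $\varepsilon$ and $d$, and fix a detecting tuple. The probability that a random list admits a partition into balanced groups with loss at most $\eta/(8db)$ is at most $e^{-\gamma^2n/200}$.*

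**Proof**: Call a set $Q$ *nearly balanced* if $|Q|\le2\nu$ and $Q$ is the disjoint union of a balanced set $B$ and a set $R$ with $|R|\le\eta\nu$. We have $\pi(B\cup R)=\pi(B)(M-1)^{-|R|}$ and $n/(M-1)\le2\nu$. So the nearly balanced sets have $\pi$-measure at most
$$e^{-\gamma\nu}\sum_{j\le\eta\nu}\frac{(2\nu)^j}{j!}\le e^{-\gamma\nu}(2e/\eta)^{\eta\nu}\le e^{-\gamma\nu/2}.\tag{1}$$

*A cheap partition makes many cells nearly balanced.* Let $J=\lceil8d/\eta\rceil$. Consider the $J$ grids of side $1/b$ shifted by $\frac j{bJ}(1,\dots,1)$ for $0\le j<J$, with cells taken modulo 1. A grid *cuts* a group if the group meets two of its cells.

In each coordinate, the range of a group of diameter $\Delta$ contains at most $bJ\Delta+1$ multiples of $1/(bJ)$. Hence at most $d(bJ\Delta+1)$ grids cut it. If the loss is at most $\eta/(8db)$, then for some grid at most
$$dn\Big(\frac{\eta}{8d}+\frac1J\Big)\le\frac{\eta n}4$$
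individuals lie in cut groups.

In that grid, at most $M/4$ cells contain more than $\eta\nu$ such individuals. At most $M/2$ cells contain more than $2\nu$ individuals in all. A disjoint union of balanced groups is balanced, so at least $M/4$ cells have nearly balanced contents.

*This is unlikely.* Fix a grid and $h=\lfloor\gamma M/16\rfloor\ge\gamma M/32$ of its cells. Let $Q_1,\dots,Q_h$ be disjoint sets of total size $a\le2\nu h$. The probability that these are the contents of the $h$ cells is $M^{-a}(1-h/M)^{n-a}$. Since $1-h/M\le(1-1/M)^h$, this is at most
$$(1-1/M)^{-(h-1)a}\prod_j\pi(Q_j)\le e^{4\nu h^2/M}\prod_j\pi(Q_j)\le e^{\gamma\nu h/4}\prod_j\pi(Q_j).$$
By (1), all $h$ cells are nearly balanced with probability at most $e^{-\gamma\nu h/4}\le e^{-\gamma^2n/128}$. There are at most $J2^{n/\nu}$ choices of the grid and the cells. For large $\nu$ the lemma follows. ■

THEOREM 1 (STRUCTURE). *For every $\varepsilon\in(0,1)$ and $d$ there are $c_0,C_0>0$ with the following property. Let $C_0\le N\le c_0n$ and $T\ge C_0N/\ln N$, and let the lists be random. With probability at least $1-e^{-n}$, the following holds simultaneously for all series of partitions with $L\le c_0(N/n)^{1/d}$: every $\varepsilon$-separated family of mutually indistinguishable sets has fewer than $e^N$ members.*

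*In that case, whatever $S$ is, fewer than $e^N$ Hamming balls of radius $\varepsilon n$ cover the possible assignments.*

**Proof**: Take $b=\lceil(n/N)^{1/d}\rceil$. Then $2^{-d}N\le\nu\le N$ and $M\ge1/c_0$, so Lemmas 3 and 4 apply for large $C_0$ and small $c_0$. If also $c_0\le\eta/(32d)$, then $L\le\eta/(16db)$. At least $T/2$ releases therefore have loss at most $\eta/(8db)$.

Suppose that a family as in the statement has at least $e^N$ members. Lemma 3 gives a detecting tuple from it, and every group of every release is balanced for this tuple.

Being detecting does not depend on the lists, and there are at most $2^{(k+1)n}$ tuples. By Lemma 4 and the independence of the lists, the probability that any detecting tuple admits $T/2$ such releases is at most
$$2^{(k+1)n}\,2^T\,e^{-\gamma^2nT/400}.$$
As $k+1\le5N/\ln N$, this is at most $e^{-n}$ for large $C_0$.

For the last assertion, centre the balls at a maximal $\varepsilon$-separated family of possible assignments. ■

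Theorem 1 holds even if the publisher knows all the lists in advance. The next step uses the fact that it does not.

### 4.3 The Cost of Keeping Two Clusters

We need the theorem of Ajtai, Komlós and Tusnády [1], in the form of [2, equation (1)].

FACT 3. *For $j\ge2$, a shortest perfect matching between two independent samples of $j$ uniform points in $[0,1]^2$ has expected length $\Theta(\sqrt{j\ln j})$.*

For a list $X$ and $m$-sets $A,A'$, define the pseudometric
$$D_X(A,A')=\sup_f\Big(\sum_{i\in A}f(X(i))-\sum_{i\in A'}f(X(i))\Big),$$
where $f$ ranges over the 1-Lipschitz functions with $|f|\le r$. We use two settings:

- if $d=1$, then $1/r$ is a positive integer and $\tau=\sqrt{nr}$;
- if $d=2$, then $r=1$ and $\tau=\sqrt{n\ln n}$.

If $A$ and $A'$ have equal counts in every group of release $t$, matching them within groups gives
$$D_{X_t}(A,A')\le nL_t.\tag{2}$$

LEMMA 5. *There are absolute constants $0<c_1\le1\le C_1$ with the following property. If $X$ is a random list and $|A\triangle A'|=\theta n$, then $\mathbb ED_X(A,A')\le C_1\sqrt\theta\,\tau$. Moreover, $\mathbb ED_X(A,A')\ge c_1\sqrt\theta\,\tau$, provided that $\theta nr\ge1$ when $d=1$ and $\theta n\ge2\sqrt n$ when $d=2$.*

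**Proof**: Let $d=2$. Every 1-Lipschitz function on the square can be shifted to satisfy $|f|\le1$. By Kantorovich duality, $D_X(A,A')$ is the length of a shortest matching between $A\setminus A'$ and $A'\setminus A$. Apply Fact 3 with $j=\theta n/2$. The upper bound is trivial for $j\le1$.

Let $d=1$ and $v=\mathbf 1_A-\mathbf 1_{A'}$. For an interval $I$, the sum $v(I)=\sum_{X(i)\in I}v_i$ has mean 0 and variance at most $\theta n|I|$. Split $[0,1)$ into $1/r$ intervals $[a,a+r)$. Writing $f(x)=f(a)+\int_a^xf'$ on each gives
$$D_X(A,A')\le\sum_a\Big(r\,|v([a,a+r))|+\int_a^{a+r}|v((y,a+r))|\,dy\Big).$$
The expectation of the right side is at most $2\sqrt{\theta nr}$.

For the lower bound, put $\rho=r/(2\pi)$. Let $f_a(x)=\rho\sin((x-a)/\rho)$ on $[a,a+r)$ and $f_a=0$ elsewhere. Every signed sum of the $f_a$ is admissible, so
$$D_X(A,A')\ge\sum_a|\xi_a|,\qquad \xi_a=\sum_iv_if_a(X(i)).$$
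The terms of $\xi_a$ are independent and centred. Hence $\mathbb E\xi_a^2=\theta nr\rho^2/2$ and
$$\mathbb E\xi_a^4\le\theta nr\rho^4+3(\mathbb E\xi_a^2)^2\le7(\mathbb E\xi_a^2)^2 .$$
Hölder's inequality gives $\mathbb E|\xi_a|\ge\rho\sqrt{\theta nr/14}$. Sum over the $1/r$ intervals. ■

### 4.4 Reconstruction

Let $S'$ be drawn from the conditional law of $S$ given $V$, independently of $S$ given $V$. The adversary can generate $S'$, and it is a possible assignment. We use the standard fact that $(S',V)$ has the same law as $(S,V)$.

THEOREM 2 (RECONSTRUCTION). *For every $\varepsilon\in(0,1)$ and $d$ there is $\kappa>0$ with the following property. Define $\Phi$ in one of these ways:*

1. *$d=1$ and $\Phi=\min\{g(T),(nT)^{1/3},\sqrt n\}$;*
2. *$d=2$ and $\Phi=\min\{g(T),\ln n\}$;*
3. *$d$ is arbitrary, $K<n$ and $\Phi=\min\{g(T),K+1\}$.*

*On random lists, every publisher with $\mathbb EL\le\kappa(\Phi/n)^{1/d}$ satisfies $\mathbb E|S\triangle S'|\le6\varepsilon n$.*

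**Proof**: Let $\Phi_0$ be a sufficiently large constant depending on $\varepsilon$ and $d$. We choose $\kappa$ last.

*Step 1: the case $\Phi\le\Phi_0$.* Put $r_0=(\varepsilon/n)^{1/d}/2$. A member of $S\triangle S'$ is never alone in its group. So at time $t$ it either has another individual within distance $r_0$, or lies in a group of diameter above $r_0$.

The expected number of individuals of the first kind is at most $n^2(2r_0)^d=\varepsilon n$. There are at most $nL_t/r_0$ of the second kind. Averaging over $t$ gives $\mathbb E|S\triangle S'|\le2\varepsilon n$ for small $\kappa$.

From now on $\Phi>\Phi_0$. Since $\Phi\le\min\{g(T),n\}$, both $T$ and $n$ are large. Let $T_1=\lfloor T/2\rfloor\ge T/3$ and $T_2=T-T_1$. Let $V_1$ consist of the lists and releases up to time $T_1$.

*Step 2: a fresh test.* We construct a part $Z$ of the view that is independent of $(S,V_1)$, and a pseudometric $D$ on $m$-sets that is determined by $Z$. For some $\sigma=\sigma(\varepsilon)>0$, they will satisfy:

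- (D1) $\mathbb ED(A,A')\le C_1\sqrt{|A\triangle A'|/n}$ for fixed $A,A'$;
- (D2) $\Pr(D(A,A')<\sigma)\le e^{-\sigma\Phi}$ for fixed $A,A'$ with $|A\triangle A'|\ge\varepsilon n$;
- (D3) $\mathbb ED(S,S')\le2\kappa$.

In cases 1 and 2, let
$$Z=(X_t)_{t>T_1},\qquad D=\frac1{\tau T_2}\sum_{t>T_1}D_{X_t}.$$
Independence holds because the publisher does not see future lists. In case 1 take $1/r=\lfloor n/\Phi^2\rfloor$, so that $\Phi^2/n\le r\le2\Phi^2/n$. In both cases
$$n(\Phi/n)^{1/d}\le\tau\qquad\text{and}\qquad\frac{T_2\tau^2}{nr^2}\ge\frac\Phi4 .\tag{3}$$
In case 1, the second inequality uses $\Phi^3\le nT$.

Lemma 5 gives (D1), while (2) and (3) give (D3). For (D2), the provisos of Lemma 5 hold because $\Phi$ is large, so $\mathbb ED(A,A')\ge c_1\sqrt\varepsilon$. Changing one of the $nT_2$ independent points changes $D(A,A')$ by at most $2r/(\tau T_2)$. The bounded differences inequality [10] and (3) give
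$$\Pr\big(D(A,A')<c_1\sqrt\varepsilon/2\big)\le\exp\Big(-\frac{c_1^2\varepsilon T_2\tau^2}{8nr^2}\Big)\le e^{-c_1^2\varepsilon\Phi/32}.$$
Take $\sigma=c_1^2\varepsilon/32$.

In case 3, let $Z$ be the identities of the corrupted individuals. Let $D(A,A')$ be the fraction of the $K$ draws that fall in $A\triangle A'$. Then (D1) is immediate, and $D(S,S')=0$. Since $K\ge\Phi/2$, the Chernoff bound gives (D2) with $\sigma=\varepsilon/16$.

*Step 3: a short list of candidates.* Choose $\varepsilon_1\in(0,\varepsilon]$ with $4C_1\sqrt{\varepsilon_1}\le\varepsilon\sigma$. Let $c_0,C_0$ be the constants of Theorem 1 for $\varepsilon_1$. Put
$$\alpha=\min\{c_0,\ 1/(6C_0),\ \sigma/4\},\qquad N=\alpha\Phi .$$
Then $N\le c_0n$, and $\ln N\ge3C_0$ for large $\Phi_0$.

We also have $C_0N/\ln N\le T/3$. This is clear if $N\le T$. Otherwise $\ln N\ge\frac12\ln2T$, so $N/\ln N\le2\alpha T$.

By a fixed rule applied to $V_1$, choose a maximal $\varepsilon_1$-separated family $\mathcal L$ among the assignments that are possible after $T_1$ releases. These releases have expected average loss at most $3\,\mathbb EL$. Theorem 1 and Markov's inequality give, for small $\kappa$,
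$$\Pr(|\mathcal L|\ge e^N)\le e^{-n}+\frac{3\kappa}{c_0\alpha^{1/d}}\le\varepsilon .\tag{4}$$

The family $\mathcal L$ is independent of $Z$. By (D2), the probability that $|\mathcal L|<e^N$ and some $A,A'\in\mathcal L$ have both $|A\triangle A'|\ge\varepsilon n$ and $D(A,A')<\sigma$ is at most
$$e^{2N-\sigma\Phi}\le e^{-\sigma\Phi/2}\le\varepsilon .\tag{5}$$

*Step 4: one cluster remains.* Let $W$ and $W'$ be the members of $\mathcal L$ nearest to $S$ and $S'$ in Hamming distance, with ties broken by a fixed rule. By maximality, both distances are below $\varepsilon_1n$.

The pair $(S,W)$ is independent of $Z$, so (D1) gives $\mathbb ED(S,W)\le C_1\sqrt{\varepsilon_1}$. The same bound holds for $\mathbb ED(S',W')$, because $(S',V)$ has the law of $(S,V)$. By the triangle inequality, (D3) and Markov's inequality,
$$\Pr(D(W,W')\ge\sigma)\le\frac{2C_1\sqrt{\varepsilon_1}+2\kappa}{\sigma}\le\varepsilon\tag{6}$$
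when $\kappa\le\varepsilon\sigma/4$.

Outside the events in (4), (5) and (6), we have $|W\triangle W'|<\varepsilon n$ and hence $|S\triangle S'|\le3\varepsilon n$. Those events have total probability at most $3\varepsilon$. ■

### 4.5 The Optimal Loss

THEOREM 3. *Let $0<\delta<1$. Then $\mathrm{OPT}_\delta(n,T,K)=\Theta((\Phi/n)^{1/d})$ in each of the following cases.*

1. *$d=1$, $K=0$ and $\Phi=\min\{g(T),\sqrt n\}$, provided that $T\le\sqrt n/(\ln n)^{3/2}$ or $T\ge\sqrt n$. For the remaining $T$, the upper bound holds and the lower bound holds after division by $(\ln n)^{1/3}$.*
2. *$d=2$, $K=0$ and $\Phi=\min\{g(T),\ln n\}$.*
3. *$d\ge3$, $K\le cn$ for a suitable constant $c>0$, and $\Phi=\min\{g(T),K+1\}$.*

*For exact $\ell$-scarcity,*
$$\mathrm{OPT}_0(n,T,0)=\Theta\big((\Psi_d(n)/n)^{1/d}\big)$$
*if $d=1$ and $T\ge\sqrt n$, if $d=2$ and $T\ge\ln n/\ln\ln n$, or if $d\ge3$. Principle 1 attains this order.*

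**Proof**: Lemmas 1 and 2 give the upper bounds.

For the lower bounds, run a publisher with breach rate at most $\delta\in[0,1)$ on random lists. Since $\ell\ge2$,
$$\mathbb E|S\triangle S'|=2\sum_i\mathbb E\,q_i(1-q_i)\ge\sum_i\mathbb E\,q_i\mathbf 1[q_i\le1/\ell]\ge(1-\delta)pn .$$
Apply Theorem 2 with $6\varepsilon<(1-\delta)p$. Some fixed sequence of lists has expected loss at least the average over random lists.

It remains to handle the term $(nT)^{1/3}$ for $d=1$. It is at least $\sqrt n$ when $T\ge\sqrt n$, and at least $g(T)$ when $T\le\sqrt n/(\ln n)^{3/2}$. In between,
$$\min\{g(T),\sqrt n\}^3\le n\,g(T)\le nT\ln n .$$
Finally, for $d=2$, the condition $T\ge\ln n/\ln\ln n$ implies $g(T)=\Omega(\ln n)$. ■

### 4.6 Discussion

The lower bounds do not need everyone to move at once. Start from a random list, split the population into $s\le T$ fixed parts, and redraw the QIDs of one part per release, in rotation. Along each residue class of times modulo $s$, the lists are random.

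The releases at those times form a publisher in the sense of Definition 1. Indeed, each skipped list is determined by the two retained lists around it, and lists before the first retained one can be simulated privately. Some residue class has expected average loss at most $\mathbb EL$. Restoring the other releases to the view cannot increase $\sum_i\mathbb E\,q_i(1-q_i)$, by concavity. So the lower bounds hold with $\lfloor T/s\rfloor$ in place of $T$.

A single cohort formation is fragile, since one corrupted holder identifies the holder cohort. Case 3 of Theorem 2 shows that no other grouping avoids this weakness. On random lists, if a publisher keeps $\mathbb EL=O(n^{-1/d})$, then a constant number of releases and of corruptions suffice to reconstruct $S$ with any prescribed constant error rate.

## 5. RELATED WORK

Work on serial publishing has mainly proposed sufficient conditions for privacy. Examples are $m$-invariance [17], its extension to value updates [9], and global guarantees for transient values [15]. The closest work is that of Bu et al. [3], to whom permanent values, decoys, cohorts and $\ell$-scarcity are due. They allow absences and new holders, which our upper bounds do not cover, and they evaluate utility by experiment. Ganta et al. [8] attack independently anonymized releases, and Tao et al. [14] study corruption. We know of no earlier lower bound on group diameter that grows with $T$ and holds for all coordinated publishers.

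A second line of work concerns reconstruction from counts. Dinur and Nissim [5] let the attacker choose the queries. In coin weighing [7] and the pooled data problem [6, 12], the pools are random or are designed to help the decoder, and $\Theta(n/\ln n)$ counts are needed. That is the origin of the logarithm in $g(T)$, and Lemma 2 is the usual entropy argument of that literature. So et al. [13] and Zhang et al. [18] study how the schedule of groups affects leakage from repeated aggregates.

In our setting the pools are chosen by a party that knows the data and wants decoding to fail. This changes the answer, since cohorts resist any number of releases. Theorems 1 and 2 show that $N/\ln N$ rounds still force a short list of candidates, and they bound the cost of keeping that list ambiguous. The anti-concentration theorem [11] and the matching estimates [1, 2] are used as cited.

## 6. CONCLUSIONS

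With exact counts, public memberships, constant prevalence and worst-case movements, matched cohorts are order-optimal for long series. If a fixed breach rate is tolerated, the better of cohorts and a plain grid is order-optimal in the cases listed in Theorem 3.

Some cases remain unresolved: the factor $(\ln n)^{1/3}$ near $T=\sqrt n$ for $d=1$, exact $\ell$-scarcity for short series when $d\le2$, and the exact dependence on $K$ when $d\le2$. We have not tracked the dependence on $p$ and $\ell$, and we do not claim that the attack is efficient. It would also be useful to know how much suppression or hidden membership can save.
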